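\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{min}}

\begin{document}

\title{The sharp $L_\infty$ error tail and sample complexity of linear least squares under sub-Gaussian martingale difference noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear least squares is often run on a short record and in noise of unknown distribution, so one wants to know how likely a large error is. Existing bounds give the order of the required number of samples, but they miss the exponent of the error probability. In this paper we determine this probability in the worst case. We consider $p$ parameters, independent rows with entries bounded by $\alpha$, a second moment matrix with least eigenvalue $\smin$, and $\delta$ sub-Gaussian martingale difference noise. Over an explicit range of sample sizes $N$, we show that the worst-case probability of an $L_\infty$ error above $r$ is, up to absolute constant factors,
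\[
\min\left\{1,\ p\,e^{-N\smin/(p\alpha^2)}+p\,\bar\Phi\big(r\sqrt{N\smin}/\delta\big)\right\},
\]
where $\bar\Phi$ is the standard normal tail. The lower bound holds for every estimator. It follows that, as $p\to\infty$, the number of samples needed for confidence $1-\eps$ is
\[
(1+o(1))\,\frac{\max\{p\alpha^2,\ 2\delta^2/r^2\}}{\smin}\,\log\frac p\eps,
\]
uniformly in $\eps\le1/4$ and in all the other parameters. The proof controls the diagonal of the inverse Gram matrix directly instead of bounding it by the largest eigenvalue.
\end{abstract}

\section{Introduction}
\subsection{Related Work}
Least squares is the default estimator in channel estimation, localization and system identification. In such applications one badly estimated coefficient may cause a failure, and training samples are costly. This calls for finite sample bounds on the tail of the $L_\infty$ error, with the right constants.

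Krikheli and Leshem \cite{KL} stated such a bound for a mixing matrix with bounded random entries and sub-Gaussian martingale difference sequence (MDS) noise. An expanded treatment is given in \cite{KL2}. In the notation of Section~\ref{sec:main}, their main theorem guarantees error at most $r$ with probability $1-\eps$ once
\begin{equation}\label{eq:KL}
N>\max\left\{\frac{8\alpha^2\delta^2}{r^2\smin^2},\
\frac43\frac{(6\sigma_{max}+\smin)(p\alpha^2+\sigma_{max})}{\smin^2}\right\}\log\frac{2p}{\eps}.
\end{equation}

The best bound we know of in this model comes from the standard two-step analysis of random design regression. One bounds the least eigenvalue of the Gram matrix by the matrix Chernoff inequality \cite{Tropp}, and then conditions on the design. Arguments of this type appear in \cite{HKZ} and, for a recent $L_\infty$ problem, in \cite{DMVV}. They remove the condition numbers from (\ref{eq:KL}) and give the right order of $N$. The least eigenvalue was studied further in \cite{Oliveira,Mourtada,Tropp25}, and the other eigenvalues in \cite{GT}.

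For i.i.d.\ Gaussian noise and prediction error, least squares was shown to be minimax in expectation in \cite{Mourtada} and in quantile in \cite{EME}. There the exact risk is expressed through the law of the random inverse Gram matrix, and its dependence on the parameters is implicit. For scalar sums, the factor that separates Hoeffding's bound from the normal tail was recovered in \cite{Talagrand} for independent bounded terms and in \cite{Pinelis} for martingales with bounded differences.

\subsection{Contribution}
We prove matching upper and lower bounds on the tail of the $L_\infty$ error in the model of \cite{KL}. The tail is the sum of two terms. One is the probability that a coupon collector misses a direction. The other is the Gaussian tail that one would have if the Gram matrix were equal to its mean. So, in the worst case, the randomness of the design costs no more than the probability of losing rank.

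This gives the sample complexity with its exact leading constant and, unless $\eps$ is very small, with its second-order term. The two-step analysis has a strictly smaller error exponent. When the two terms are balanced it asks for more than three times the necessary number of samples, and (\ref{eq:KL}) asks for more than nine times. We also give a version with numerical constants, which allows dependent rows and filtered noise. The main new tool is a count of the large eigenvalues of the diagonal blocks of the inverse Gram matrix.

\section{Problem formulation}
We observe
\begin{equation}\label{eq:model}
x=A\theta_0+v,
\end{equation}
where $A\in\R^{N\times p}$ is a known random matrix with rows $a_n^T$, the vector $\theta_0\in\R^p$ is unknown, and $v\in\R^N$ is noise. The least squares estimator is $\hat\theta_0^N=(A^TA)^{-1}A^Tx$. For $r>0$ we study
\[
P_N\doteq P\big(\|\hat\theta_0^N-\theta_0\|_\infty>r\big).
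\]
A singular $A^TA$ is counted as an error larger than $r$.

\begin{defin}
The following notation is used below.
\begin{enumerate}
\item $C$ and $c$ are positive absolute constants that may change from line to line. The Euclidean norm is $\|\cdot\|$ and the semidefinite order is $\preceq$. For $J\subseteq\{1,\dots,p\}$, $I_J$ is the projection onto the coordinates in $J$.
\item $\bar\Phi$ is the standard normal tail. It satisfies
\begin{equation}\label{eq:mills}
\frac{c\,e^{-y}}{\sqrt{1+y}}\le\bar\Phi(\sqrt{2y})\le\frac{C e^{-y}}{\sqrt{1+y}},\qquad y\ge0.
\end{equation}
\item For $p\ge2$, $k$ is the largest order of a Hadamard matrix that does not exceed $p$, and $g_p\doteq p/(k-1)-1$.
\end{enumerate}
\end{defin}

\begin{remark}\label{rem:had}
Powers of two are Hadamard orders, so $k>p/2$. We have $g_p\ge1/(p-1)$, with equality when $p$ is a Hadamard order. For all $p$ we have $g_p\le Cp^{-0.475}$. Indeed, $2(q+1)$ is a Hadamard order for every odd prime $q$ \cite{Paley}, and $[y-y^{0.525},y]$ contains a prime for all large $y$ \cite{BHP}.
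\end{remark}

\section{Main Result}\label{sec:main}
We first list the assumptions and state the theorem. We then discuss it and give the full proof.
\begin{enumerate}[label=\bfseries A\arabic*:]
\item The rows $a_1,\dots,a_N$ are independent, and $|a_{ni}|\le\alpha$ almost surely.
\item $M=\frac1NE(A^TA)$ has least eigenvalue $\smin>0$. Its largest eigenvalue is denoted by $\sigma_{max}$.
\item The noise is adapted to a filtration $(F_n)$ such that $A$ is $F_0$-measurable and $E(e^{sv_n}\mid F_{n-1})\le e^{s^2\delta^2/2}$ for all $s\in\R$.
\end{enumerate}
The rows need not be identically distributed, and necessarily $\smin\le\alpha^2$. Assumption A3 implies $E(v_n\mid F_{n-1})=0$. It holds for any $\delta$ sub-Gaussian MDS that is independent of $A$, which is the noise model of \cite{KL}. Independence of the rows is not listed in \cite{KL}, but (\ref{eq:KL}) needs some hypothesis of this kind. Without one, all the rows could be multiplied by a common random factor that is tiny with probability $1/2$.

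Put
\[
\kappa=\frac{p\alpha^2}{\smin},\qquad \nu=\frac{2\delta^2}{r^2\smin},\qquad N_0=\max\{\kappa,\nu\},
\]
and
\[
\Pi_N=p\,e^{-N/\kappa}+p\,\bar\Phi\big(\sqrt{2N/\nu}\big).
\]

\begin{thm}[Main Theorem]\label{thm:main}
Let $N\ge1$ and $r>0$.
\begin{enumerate}[label=(\alph*)]
\item Under A1--A3,
\[
P_N\le C\exp\Big(\frac{CN}{pN_0}\Big)\,\Pi_N .
\]
\item Under A1--A3,
\[
P_N\le e^2\,p\,\Big(1+\frac N{N_0}\Big)^2\exp\Big(-e^{-1/p}\,\frac N{N_0}\Big).
\]
\item Let $p\ge2$, $\delta>0$ and $0<\smin\le\alpha^2$. There is a model satisfying A1--A3, with i.i.d.\ rows, $M=\smin I$, and i.i.d.\ Gaussian noise independent of $A$, in which every estimator $\tilde\theta$ satisfies
\[
\sup_{\theta_0}P\big(\|\tilde\theta-\theta_0\|_\infty>r\big)\ge c\min\Big\{1,\ \exp\Big(-\frac{2g_pN}{N_0}\Big)\Pi_N\Big\}.
\]
\end{enumerate}
In particular, for $p\ge2$ and $N\le N_0/g_p$, the worst-case value of $P_N$ is within absolute constant factors of $\min\{1,\Pi_N\}$.
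\end{thm}

Let $N(r,\eps)$ be the least integer such that $P_N\le\eps$ for all $N\ge N(r,\eps)$ in every model that satisfies A1--A3 with the given $p,\alpha,\smin,\delta$.

\begin{cor}\label{cor:N}
Let $p\ge2$, $0<\eps\le1/4$ and $L=\log(p/\eps)$. Then
\[
\Big|N(r,\eps)-\max\big\{\kappa L,\ \nu\big(L-\tfrac12\log L\big)\big\}\Big|\le CN_0\,(1+g_pL).
\]
The lower bound on $N(r,\eps)$ holds for every estimator.
\end{cor}

\subsection{Discussion}
Since $g_p\to0$, the corollary gives $N(r,\eps)=(1+o(1))N_0\log(p/\eps)$ as $p\to\infty$, uniformly in the other parameters. Its error term is $O(N_0)$ when $L\le p$ and $p$ is a Hadamard order. The same is true for every $p$ when $L\le p^{0.475}$.

The two terms of (\ref{eq:KL}) exceed $\nu L$ and $\kappa L$ by factors of at least $4\alpha^2/\smin\ge4$ and $\frac43(1+6\sigma_{max}/\smin)\ge\frac{28}3$, respectively. Both factors are unbounded. The two-step analysis, with its threshold optimized, gives
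\begin{equation}\label{eq:twostep}
P_N\le\inf_{0<y<1}\ p\Big(e^{-(1-y+y\log y)N/\kappa}+2e^{-yN/\nu}\Big).
\end{equation}
For every ratio $\kappa/\nu$ the exponent here is strictly smaller than $N/N_0$. For $\kappa=\nu$ it is less than $0.318\,N/N_0$. A better bound on the least eigenvalue would not repair this. For the Hadamard design in part (c) the eigenvalues are rescaled binomial counts, and the Chernoff exponent is attained as $p$ grows.

The gain comes from the entrywise bound in A1. A block that contains a fraction $\mu$ of the coordinates contributes at most $\mu p\alpha^2$ to the squared norm of a row. We can therefore give this block a larger Laplace parameter than the other coordinates at almost no cost.

\medskip
The proof rests on four auxiliary lemmas, for which we normalize the problem. Fix $N_*\ge\kappa$, assume that $\ell\doteq N/N_*\ge1$, and put
\[
b_n=\frac{a_n}{\sqrt{\smin N_*}},\qquad G=\sum_{n=1}^Nb_nb_n^T.
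\]
Then $b_{ni}^2\le1/p$ and $EG\succeq\ell I$. Let $\phi(s)=(1-e^{-s})/s=\int_0^1e^{-su}\,du$. The inequalities of Jensen and Chebyshev give
\begin{equation}\label{eq:phi}
\phi(s)\ge e^{-s/2},\qquad \phi(s+t)\ge\phi(s)\phi(t)\qquad(s,t>0).
\end{equation}
The first lemma is the known matrix Laplace bound of Tropp \cite{Tropp,TroppF}.

\begin{lemma}\label{lem:laplace}
Let $H$ and $D$ be fixed symmetric matrices with $\|Db_n\|^2\le\rho$ for all $n$. Then
\[
E\tr\exp(H-DGD)\le\tr\exp\big(H-\phi(\rho)D(EG)D\big).
\]
In particular,
\begin{equation}\label{eq:chernoff}
E\tr e^{-sG}\le p\exp\big(-\ell(1-e^{-s})\big),\qquad s>0.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y_n=Db_nb_n^TD$, and let $E_n$ denote expectation given the rows before row $n$. Since $0\preceq Y_n\preceq\rho I$, we have $e^{-Y_n}\preceq I-\phi(\rho)Y_n$, and hence $\log E_ne^{-Y_n}\preceq-\phi(\rho)E_nY_n$. Lieb's theorem gives $E\tr e^{S+Y}\le\tr\exp(S+\log Ee^Y)$ for a fixed symmetric $S$ and a random symmetric $Y$ \cite[Cor.~3.3]{Tropp}. Since $\tr\exp$ is monotone, the process
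\begin{equation}\label{eq:super}
\tr\exp\Big(S+\sum_{m\le n}\big(\phi(\rho)E_mY_m-Y_m\big)\Big)
\end{equation}
is a supermartingale. Take $S=H-\phi(\rho)D(EG)D$ and use the independence of the rows.
\end{proof}

Partition the coordinates into at most $\ell+1$ blocks, each of size at most $\lceil p/\ell\rceil$, and put
\[
\mu=\frac{\lceil p/\ell\rceil}{p}\le\min\Big\{1,\ \frac1\ell+\frac1p\Big\}.
\]
For a block $J$, $q>0$ and $\lambda\ge0$, let $K_J(q,\lambda)$ be the number of nonnegative eigenvalues of $qI_J-\lambda I-G$. Let $K(q)=\sum_JK_J(q,0)$.

If $G$ is singular, then $K(q)\ge1$ for every $q$. If $G$ is invertible, let $1/y_1,\dots,1/y_p$ be the eigenvalues of all the diagonal blocks $(G^{-1})_{JJ}$, and let $Q_i=1/(G^{-1})_{ii}$. The matrix $qI_J-G$ is congruent to $qG^{-1/2}I_JG^{-1/2}-I$, and the nonzero eigenvalues of $G^{-1/2}I_JG^{-1/2}$ are those of $(G^{-1})_{JJ}$. Also, the diagonal of a symmetric matrix is the image of its spectrum under a doubly stochastic matrix. Therefore
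\begin{equation}\label{eq:major}
K(q)=\#\{j:y_j\le q\}\le p,\qquad \sum_{i}h(1/Q_i)\le\sum_jh(1/y_j),
\end{equation}
for every $h$ that is convex on an interval containing all the $1/y_j$.

The second lemma bounds these counts. Its part (ii) subtracts the linear part of the exponential. This idea comes from the intrinsic dimension inequalities of \cite{HKZ2,Minsker}, and here we expand about the mean matrix.

\begin{lemma}\label{lem:count}
Let $\gamma,s,q>0$, $\ell_\gamma=e^{-\gamma\mu/2}\ell$ and $w=\ell_\gamma(1-e^{-s})$. Suppose that
\begin{equation}\label{eq:cond}
(s+\gamma)q\le\gamma\,\phi(s)\,\ell_\gamma .
\end{equation}
This holds in particular if $q\le\ell_\gamma e^{-s/2-s/\gamma}$. Then, for every block $J$:
\begin{enumerate}[label=(\roman*)]
\item $EK_J(q,\lambda)\le p\,e^{-w-s\lambda}$.
\item If $w\ge2$, then $EK_J(q,0)\le2\big(e^{(s+\gamma\mu)/2}-1\big)\big(w+(s+\gamma)q\mu\big)\,p\,e^{-w}$.
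\end{enumerate}
\end{lemma}
\begin{proof}
The sufficient condition follows from (\ref{eq:phi}) and $\gamma/(s+\gamma)\ge e^{-s/\gamma}$. Put
\[
D=(sI+\gamma I_J)^{1/2},\quad H=(s+\gamma)qI_J,\quad B=D(EG)D,\quad \varphi=e^{-\gamma\mu/2}\phi(s),
\]
and let $X=H-DGD$ and $W=\varphi B-H$. Since $b_{ni}^2\le1/p$, we have $\|Db_n\|^2\le s+\gamma\mu$. By (\ref{eq:phi}), $\phi(s+\gamma\mu)\ge\varphi$. Lemma~\ref{lem:laplace} and (\ref{eq:cond}) now give
\[
E\tr e^X\le\tr e^{-W},\qquad W\succeq\varphi\ell(sI+\gamma I_J)-H\succeq wI .
\]

(i) We have $D(qI_J-\lambda I-G)D\preceq X-s\lambda I$. By Sylvester's law of inertia, $K_J(q,\lambda)\le e^{-s\lambda}\tr e^X$. Take expectations.

(ii) For symmetric matrices $X$ and $Z$ with eigenvalues $\xi_j$ and $\zeta_l$,
\[
\Delta(X,Z)\doteq\tr\big(e^X-e^Z-e^Z(X-Z)\big)=\sum_{j,l}c_{jl}\big(e^{\xi_j}-e^{\zeta_l}-e^{\zeta_l}(\xi_j-\zeta_l)\big).
\]
Here $c_{jl}$ is the squared inner product of the corresponding unit eigenvectors, so $(c_{jl})$ is doubly stochastic. Every term of the sum is nonnegative.

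Take $Z=EX=H-B\preceq-W\preceq-2I$. If $\xi\ge0$ and $\zeta\le-2$, then
\[
e^\xi-e^\zeta-e^\zeta(\xi-\zeta)\ge1-e^\zeta(1-\zeta)\ge1-3e^{-2}>\tfrac12.
\]
Hence $K_J(q,0)\le2\Delta(X,Z)$. Using $\Delta(Z,-W)\ge0$ and $-W-Z=(\varphi^{-1}-1)(W+H)$, we get
\[
E\Delta(X,Z)\le\tr e^{-W}-\tr e^Z\le(\varphi^{-1}-1)\tr\big(e^{-W}(W+H)\big).
\]
Since $ye^{-y}$ decreases for $y\ge1$, we have $\tr(We^{-W})\le pwe^{-w}$. Also $\tr(He^{-W})\le(s+\gamma)q\mu p\,e^{-w}$ and $\varphi^{-1}\le e^{(s+\gamma\mu)/2}$. This proves (ii).
\end{proof}

Summing (i) over the blocks loses a factor of order $\ell$. The third lemma removes this loss. Put $\Lambda=1+\ell/p$, and write $U\lesssim V$ for $U\le e^{C\Lambda}V$. With $\ell'\doteq\ell_4=e^{-2\mu}\ell$ we have
\begin{equation}\label{eq:ellprime}
\mu\ell\le\Lambda,\qquad \max\{e^{-2}\ell,\ \ell-2\Lambda\}\le\ell'\le\ell .
\end{equation}

\begin{lemma}\label{lem:sharp}
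Let $\ell$ exceed a large enough absolute constant, and let $\Psi=\{\lambda_{min}(G)>1/\log\ell\}$. Then $P(\Psi^c)\le e^2pe^{-\ell}$. Moreover, for $0<q<\ell'$ and $d=d(q)=\min\{q,\ell'-q\}$,
\[
E\big(K(q)1_\Psi\big)\lesssim p\,e^{\,q-\ell'-d/12}.
\]
\end{lemma}
\begin{proof}
The first claim follows from Markov's inequality and (\ref{eq:chernoff}) with $s=\log\ell$.

For the second we use Lemma~\ref{lem:count} with $\gamma=4$. There are at most $2\ell$ blocks. The value $s=\frac43\log(\ell'/q)$ satisfies (\ref{eq:cond}). With $t=q/\ell'$ it gives
\[
w=\ell'-q+q(1-t^{1/3})\ge\ell'-q+\frac{q(1-t)}3\ge\ell'-q+\frac d6 .
\]

\emph{Case 1: $d\ge\ell^{1/4}$.} Apply (i) with this $s$ and $\lambda=0$, and note that $2\ell\le Ce^{d/12}$.

\emph{Case 2: $d=\ell'-q<\ell^{1/4}$.} If $d\le2$, it suffices that $K(q)\le p$ on $\Psi$. Otherwise $w\ge7d/6\ge2$. Since $q\ge\ell'/2$, we have $s\le Cd/\ell\le1$. Therefore
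\[
w\le Cd,\qquad (s+4)q\mu\le5\Lambda,\qquad e^{(s+4\mu)/2}-1\le C(\Lambda+d)/\ell .
\]
Summing (ii) over the blocks gives $EK(q)\le C(\Lambda+d)^2pe^{-7d/6}\lesssim pe^{-13d/12}$, as required.

\emph{Case 3: $d=q<\ell^{1/4}$.} Let $\lambda=1/\log\ell$. On $\Psi$ we have $2(qI_J-G)\preceq2qI_J-\lambda I-G$, so $K_J(q,0)\le K_J(2q,\lambda)$. This time take $s=\ell^{1/4}$. Condition (\ref{eq:cond}) holds with $2q$ in place of $q$, because its left side is at most $C\ell^{1/2}$ and its right side is at least $c\ell^{3/4}$. Also $w\ge\ell'-1$. By (i),
\[
E\big(K(q)1_\Psi\big)\le2\ell p\exp\big(1-\ell'-\ell^{1/4}/\log\ell\big)\le Cpe^{-\ell'} .\qedhere
\]
\end{proof}

The last lemma recovers the Gaussian prefactor for sub-Gaussian increments with small weights. It is in the spirit of \cite{Talagrand,Pinelis}, and the proof uses Lindeberg's replacement method.

\begin{lemma}\label{lem:mart}
Assume A3. Let $h_1,\dots,h_N$ be $F_0$-measurable, with $|h_n|\le a\le2$ and $V=\sum_nh_n^2>0$. Then
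\[
P\Big(\sum_nh_nv_n/\delta\ge V\ \Big|\ F_0\Big)\le\sqrt{2\pi/V}\,(1+V)^{Ca}\,e^{-V/2}.
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be standard normal. Put $f_0(u)=e^u/\cosh(u/2)$, $f_\tau(u)=Ef_0(u+\sqrt\tau\zeta)$ and $\psi_\tau=\log f_\tau$. We have $\psi_0'\in[\frac12,\frac32]$ and $\psi_0''\in[-\frac14,0]$. So $f_0$ is increasing, convex and log-concave. Also $|f_0''|+|f_0'''|\le Cf_0$. By averaging, every $f_\tau$ is convex, $\psi_\tau'\in[\frac12,\frac32]$, and $|\psi_\tau''|+|\psi_\tau'''|\le C$.

For $\tau>0$, let $Y$ have density proportional to $f_0(y)e^{-(y-u)^2/(2\tau)}$. Differentiation gives
\[
\psi_\tau''(u)=-\tau^{-1}+\tau^{-2}\operatorname{Var}Y,\qquad \psi_\tau'''(u)=\tau^{-3}E(Y-EY)^3 .
\]
Brascamp and Lieb \cite[Thm.~5.1]{BL} proved that multiplying a Gaussian density by a log-concave function and renormalizing does not increase any central absolute moment of order at least one. Hence $-1/\tau\le\psi_\tau''\le0$ and $|\psi_\tau'''|\le2\tau^{-3/2}$. Thus, for all $\tau\ge0$, the function $\psi_\tau$ is concave and
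\[
|\psi_\tau''|+|\psi_\tau'''|\le B_\tau\doteq C/(1+\tau).
\]

Fix $u$ and $\tau$, and put $\lambda=\psi_\tau'(u)$ and $\beta=-\psi_\tau''(u)$. Since $f_\tau$ is convex, $0\le\beta\le\lambda^2$. By Taylor's theorem $f_\tau(u+y)/f_\tau(u)=e^{\lambda y-\omega}$, where $0\le\omega\le B_\tau y^2/2$ and $|\omega-\beta y^2/2|\le B_\tau|y|^3/6$. We also have $e^{-\omega}=1-\omega+O(\omega^2)$ and $\frac12\lambda^2y^2e^{\lambda y}=e^{\lambda y}-1-\lambda y+O(|y|^3e^{3|y|})$. Together these give
\[
\frac{f_\tau(u+y)}{f_\tau(u)}=\Big(1-\frac\beta{\lambda^2}\Big)e^{\lambda y}+\frac\beta{\lambda^2}(1+\lambda y)+O\big(B_\tau|y|^3e^{3|y|}\big),
\]
with an absolute implied constant.

Apply this with $y=h_nv_n/\delta$ and with $y=h_n\zeta$, and take expectations given $F_{n-1}$. The coefficient of $e^{\lambda y}$ is nonnegative, so by A3 the main term is at least as large in the Gaussian case. Both remainders are $O(B_\tau|h_n|^3)$, because $|h_n|\le2$. Since $f_\tau\le f_{\tau+h_n^2}$ by convexity,
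\[
E\big(f_\tau(u+h_nv_n/\delta)\mid F_{n-1}\big)\le\exp\Big(\frac{Ca\,h_n^2}{1+\tau}\Big)f_{\tau+h_n^2}(u).
\]
Iterate this from $n=N$ down to $n=1$, with $\tau=\tau_n=\sum_{m>n}h_m^2$. We have
\[
\sum_n\frac{h_n^2}{1+\tau_n}\le5\sum_n\frac{h_n^2}{1+\tau_{n-1}}\le5\log(1+V).
\]
As $f_0\ge1$ on $[0,\infty)$, the probability in the lemma is at most $(1+V)^{Ca}f_V(-V)$. Finally, a Gaussian shift gives
\[
f_V(-V)=e^{-V/2}E\frac1{\cosh(\sqrt V\zeta/2)}\le\sqrt{2\pi/V}\,e^{-V/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}
Let $z=N_*/\nu$. When $G$ is invertible, put $u_i=Q_iG^{-1}e_i$, where $e_i$ is the $i$-th unit vector. The $i$-th entry of $u_i$ is $1$, and $u_i^TGu_i=Q_i$. The error in coordinate $i$ equals $(\smin N_*)^{-1/2}\sum_ne_i^TG^{-1}b_nv_n$. Its absolute value exceeds $r$ exactly when
\begin{equation}\label{eq:event}
\Big|\sum_nh_nv_n/\delta\Big|>V,\qquad\text{where }\ h_n=\sqrt{2z}\,b_n^Tu_i,\quad V=\sum_nh_n^2=2zQ_i .
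\end{equation}
Let $\pi_i$ be the probability of this event given $F_0$. By A3 and Markov's inequality,
\begin{equation}\label{eq:pi}
\pi_i\le2e^{-zQ_i}.
\end{equation}
We begin with part (b), which is the simplest.

\begin{proof}[Proof of (b)]
Take $N_*=N_0$, so that $z\ge1$. The claim is trivial for $\ell<1$, so let $\ell\ge1$. Define $h(t)=e^{-1/t}$ for $0<t\le\frac12$ and $h(t)=e^{-2}(4t-1)$ for $t>\frac12$. This function is convex, and $h(t)\ge e^{-1/t}$. It also satisfies
\[
\min\{1,2h(1/y)\}\le e^{1-y},\qquad y>0.
\]
This is clear for $y\le1$ and for $y\ge2$. On $[1,2]$ the function $2e^{y-2}(4/y-1)$ decreases, and its value at $1$ is $6/e<e$.

By (\ref{eq:pi}) and (\ref{eq:major}), the probability of failure given $F_0$ is at most
\[
\min\Big\{1,\ 2\sum_jh(1/y_j)\Big\}\le\sum_je^{1-y_j}=\int_0^\infty e^{1-q}K(q)\,dq .
\]
The integral also bounds this probability when $G$ is singular, since then $K(q)\ge1$.

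For $q<\ell_2$, apply Lemma~\ref{lem:count}(i) with $\gamma=2$, $\lambda=0$ and $s=\log(\ell_2/q)$. Then $w=\ell_2-q$. Thus $EK(q)\le(\ell+1)p\min\{1,e^{q-\ell_2}\}$ for all $q>0$, and
\[
P_N\le e\,(\ell+1)\,p\,(\ell_2+1)e^{-\ell_2}.
\]
It remains to note that $\ell\ge\ell_2=e^{-\mu}\ell\ge e^{-1/p}\ell-1$.
\end{proof}

\begin{proof}[Proof of (a)]
We may assume that $\nu\ge\kappa$. Otherwise we decrease $r$ until $\nu=\kappa$, which does not decrease $P_N$, keeps $N_0$, and at most doubles $\Pi_N$. Take $N_*=\max\{\kappa,\nu/2\}$. Then $z\in[\frac12,1]$, $z\ell=N/\nu$ and $\ell\le2N/N_0$.

If $\ell$ is below an absolute constant, then $\Pi_N\ge c$ and the claim is trivial. So let $\ell$ be large. Either $\ell=N/\kappa$ or $z=\frac12$, and in both cases (\ref{eq:mills}) gives
\[
\Gamma\doteq p\,e^{-\ell}+p\,\ell^{-1/2}e^{-z\ell}\le C\,\Pi_N .
\]
It therefore suffices to prove $P_N\lesssim\Gamma$. By (\ref{eq:ellprime}), $e^{-\ell'}\lesssim e^{-\ell}$ and $e^{-z\ell'}\lesssim e^{-z\ell}$.

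Let $\Psi_1=\Psi\cap\{K(4)=0\}$. By Lemma~\ref{lem:sharp}, $P(\Psi_1^c)\lesssim pe^{-\ell}$. On $\Psi_1$ all the $1/y_j$ lie in $(0,\frac14)$, where $t\mapsto e^{-z/t}$ is convex. So on $\Psi_1$, for every $\bar q\in(0,\infty]$, (\ref{eq:major}) gives
\begin{equation}\label{eq:layer}
\sum_i\big(e^{-zQ_i}-e^{-z\bar q}\big)_+\le\sum_j\big(e^{-zy_j}-e^{-z\bar q}\big)_+\le\int_0^{\bar q}e^{-zq}K(q)\,dq .
\end{equation}
Put $\eta=\ell^{-1/4}$ and $q_1=\ell'-\ell^{1/4}$. We split the coordinates into four groups, and show that the contribution of each group to $E(1_{\Psi_1}\sum_i\pi_i)$ is $\lesssim\Gamma$.

\emph{Group 1: $Q_i<q_1$.} Here $\pi_i\le4(e^{-zQ_i}-e^{-z(q_1+2)})$. By (\ref{eq:layer}) and Lemma~\ref{lem:sharp}, the contribution is
\[
\lesssim p\int_0^{q_1+2}e^{-\ell'+(1-z)q-d(q)/12}\,dq .
\]
The integral over $q\ge\ell'/2$ is at most $C\exp(-z\ell'-\ell^{1/4}/12)$. The integral over $q\le\ell'/2$ is at most $24e^{-\ell'}$ if $1-z\le1/24$, and at most $12e^{-z\ell'-\ell'/48}$ otherwise. In all cases the contribution is $\lesssim\Gamma$.

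\emph{Group 2: $Q_i>(1+\eta)\ell$.} By (\ref{eq:pi}), the contribution is at most $2p\exp(-z\ell-\ell^{3/4}/2)\lesssim\Gamma$.

\emph{Group 3: $q_1\le Q_i\le(1+\eta)\ell$ and $\|u_i\|^2>1+5\eta$.} Let $R$ be the spectral projection of $G$ onto its eigenvalues in $[0,(1-\eta)\ell]$. By (\ref{eq:chernoff}) with $s=\eta$,
\[
E\tr R\le p\exp\big(\eta(1-\eta)\ell-(\eta-\eta^2/2)\ell\big)=p\,e^{-\sqrt\ell/2}.
\]
For $i$ in this group,
\[
(1+\eta)\ell\ge u_i^TGu_i\ge(1-\eta)\ell\big(\|u_i\|^2-\|Ru_i\|^2\big).
\]
Since $(1+\eta)/(1-\eta)\le1+4\eta$, it follows that $\|Ru_i\|^2\ge\eta$. On $\Psi$ we also have $\|Ru_i\|^2=Q_i^2\|G^{-1}Re_i\|^2\le4\ell^2(\log\ell)^2R_{ii}$. So the group has at most $4\ell^{9/4}(\log\ell)^2\tr R$ members. Each member has $\pi_i\le2e^{-zq_1}$. The contribution is at most
\[
Cp\,\ell^3\exp\big(-z\ell'+\ell^{1/4}-\sqrt\ell/2\big)\lesssim\Gamma .
\]

\emph{Group 4: $q_1\le Q_i\le(1+\eta)\ell$ and $\|u_i\|^2\le1+5\eta$.} Now $\|u_i-e_i\|^2\le5\eta$. The quantities in (\ref{eq:event}) therefore satisfy
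\[
|h_n|\le a\doteq\sqrt2\big(p^{-1/2}+\sqrt{5\eta}\big)\le2,\qquad c\ell\le V\le4\ell .
\]
Since $p^{-1/2}\log\ell\le\sqrt{\ell/p}\le\Lambda$, we have $(1+V)^{Ca}\lesssim1$. Lemma~\ref{lem:mart}, applied to $h_n$ and to $-h_n$, gives $\pi_i\lesssim\ell^{-1/2}e^{-zQ_i}$. Now use (\ref{eq:layer}) with $\bar q=\infty$, together with Lemma~\ref{lem:sharp} for $q<\ell'$ and $K(q)\le p$ for $q\ge\ell'$. This yields
\[
E\Big(1_{\Psi_1}\sum_ie^{-zQ_i}\Big)\lesssim pe^{-z\ell'}\int_0^{\ell'}e^{-d(q)/12}\,dq+p\int_{\ell'}^\infty e^{-zq}\,dq\lesssim pe^{-z\ell}.
\]
So the last contribution is also $\lesssim\Gamma$, and (a) follows.
\end{proof}

\begin{proof}[Proof of (c)]
We use a diffuse Gaussian prior, as in \cite{Mourtada,EME}. Let the noise be i.i.d.\ $\mathcal N(0,\delta^2)$, and draw $\theta_0$ from $\mathcal N(0,t^{-1}I)$. Given $(A,x)$, the posterior is Gaussian with precision matrix $A^TA/\delta^2+tI$. The conditional success probability of any estimator is at most the largest posterior mass of a cube of side $2r$. We consider two designs, both with $M=\smin I$.

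The first is a Hadamard version of the coupon collector example for the matrix Chernoff bound \cite{Tropp}. Let $\omega=\smin/(k\alpha^2)=p/(k\kappa)\le1/k$, and fix a Hadamard matrix of order $k$. For each $j\le k$, with probability $\omega$ the first $k$ entries of $a_n$ are $\alpha$ times its $j$-th row. With the remaining probability they are zero. The other $p-k$ entries are independent uniform signs times $\sqrt{\smin}$.

Let $Y$ be the number of Hadamard rows that are never drawn. Then
\[
m_1\doteq EY=k(1-\omega)^N\ge\frac p2\,e^{-(1+g_p)N/\kappa},\qquad EY^2\le m_1+m_1^2,
\]
where we used $-\log(1-\omega)\le\omega k/(k-1)$ and $1-2\omega\le(1-\omega)^2$. By the Cauchy--Schwarz inequality, $P(Y>0)\ge m_1/(1+m_1)$. If $Y>0$, then $A$ has a null vector. The posterior variance in this direction is $1/t$, so every cube of side $2r$ has posterior mass at most $r\sqrt{pt}$. Letting $t\to0$ shows that the supremum in (c) is at least $m_1/(1+m_1)$.

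In the second design all the entries are independent uniform signs times $\sqrt{\smin}$. The diagonal entries of the precision matrix are then $N\smin/\delta^2+t$. The reciprocal of this number is the posterior variance of a coordinate given all the others. The variance given only the preceding coordinates is at least as large. Hence every cube of side $2r$ has posterior mass at most
\[
\Big(1-2\bar\Phi\big(r\sqrt{N\smin/\delta^2+t}\big)\Big)^p .
\]
Let $t\to0$ and use $(1-y)^p\le1/(1+py)$. The supremum in (c) is at least $m_2/(1+m_2)$, where $m_2=2p\,\bar\Phi(\sqrt{2N/\nu})$.

So for one of the two designs the supremum is at least
\begin{equation}\label{eq:lower}
\tfrac12\min\big\{1,\max\{m_1,m_2\}\big\}.
\end{equation}
If $\nu\le2\kappa$, then $N/\kappa\le2N/N_0$, and (c) follows. If $\nu>2\kappa$, then $\Pi_N\le Cm_2$ by (\ref{eq:mills}), and (c) follows again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
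Let $N^\circ$ be the maximum in the statement, so that $N^\circ\le N_0L$.

Suppose that $N=N^\circ+yN_0$ with $y\ge0$. By (\ref{eq:mills}), $\Pi_N\le C\eps e^{-y}$. Let $C_0$ be the constant in (a). If $p\ge2C_0$, then (a) gives $P_N\le C\eps\exp(C_0L/p-y/2)$. If $2\le p<2C_0$, then (b) gives $P_N\le Cpe^{-y/2}$. In both cases $P_N\le\eps$ once $y\ge C(1+L/p)$. Since $1/p\le g_p$, this proves the upper bound.

Suppose now that $1\le N=N^\circ-yN_0$ with $y\ge0$. Then $N/\kappa\le L-y$ or $N/\nu\le L-\frac12\log L-y$. In the first case $m_1\ge\frac12\eps e^{y-g_pL}$. In the second case $m_2\ge c\eps e^y$, by (\ref{eq:mills}). So (\ref{eq:lower}) exceeds $\eps$ once $y\ge C(1+g_pL)$.
\end{proof}

\begin{remark}
In \cite{KL} the matrix $A$ is assumed to have full rank almost surely. This does not remove the coupon collector term. In the proof of (c), replace $A$ by $(1-\eta)A+\eta U$, where $U$ has independent entries uniform on $[-\alpha,\alpha]$. For $N\ge p$ the new matrix has full rank almost surely. At fixed $t$, the largest posterior mass of a cube is continuous in $A$. Taking first $t$ and then $\eta$ small, we change $\smin$ and the lower bound by arbitrarily little.
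\end{remark}

\begin{remark}\label{rem:general}
Part (b) holds under weaker assumptions. Its proof uses A3 only through (\ref{eq:pi}), so it is enough that $E(e^{u^Tv}\mid A)\le e^{\delta^2\|u\|^2/2}$ for all $u\in\R^N$. Also, A2 and the independence of the rows can be replaced by
\[
\sum_nE(a_na_n^T\mid a_1,\dots,a_{n-1})\succeq N\smin I\quad\text{almost surely}.
\]
Indeed, taking $S=H-\phi(\rho)\ell D^2$ in (\ref{eq:super}) gives Lemma~\ref{lem:laplace} with $\ell I$ in place of $EG$. This is all that Lemma~\ref{lem:count}(i) needs.
\end{remark}

\section{Numerical Results}
Consider the estimation of $p=64$ coefficients from independent binary training vectors, with $\alpha=1$ and $M=I$. Let $\eps=10^{-6}$ and $r=\delta/\sqrt{32}$, so that $\kappa=\nu=64$. The table is obtained by evaluating the formulas, without simulation. Its last line uses the lower bound $m_1/(1+m_1)$ with $m_1=64(63/64)^N$.

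\begin{center}
\begin{tabular}{lr}
\hline
Bound & Number of samples\\
\hline
Required by (\ref{eq:KL}) & about $11{,}300$\\
Required by the optimized two-step bound (\ref{eq:twostep}) & more than $3{,}600$\\
Sufficient by Theorem~\ref{thm:main}(b) & $1{,}735$\\
Insufficient for every estimator in the worst case & $1{,}140$\\
\hline
\end{tabular}
\end{center}

The third line also applies to filtered interference. Let $v_n=\sum_mc_mj_{n-m}$, where $(c_m)$ is a fixed finite impulse response. Suppose that the symbols $j_n\in[-1,1]$ have zero mean and are independent of each other and of $A$. This noise is in general not an MDS. By Hoeffding's lemma and Parseval's identity, however, it satisfies the condition of Remark~\ref{rem:general} with $\delta=\max_\omega|\sum_mc_me^{\mathrm im\omega}|$.

\section{Concluding remarks}
We determined the worst-case tail of the $L_\infty$ error of least squares, up to absolute constants, for $N\le N_0/g_p$. It is the sum of a coupon collector term and a Gaussian term. For large $p$ the required number of samples is therefore, to first order, the larger of $\kappa\log(p/\eps)$ and $\nu\log(p/\eps)$, and no estimator needs fewer.

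The optimality is over the class described by $p$, $\alpha$, $\smin$ and $\delta$, and a particular design may do better. For fixed $p$ and $\eps\to0$, our bounds locate the error exponent only within a factor $1+O(g_p)$. We have also not treated rows that depend on past noise, where even a single coordinate can suffer a loss that grows with the dimension \cite{Lin}.

\begin{thebibliography}{99}
\bibitem{KL} M.~Krikheli and A.~Leshem, ``Finite sample performance of linear least squares estimators under sub-Gaussian martingale difference noise,'' arXiv:1710.11594, 2017.
\bibitem{KL2} M.~Krikheli and A.~Leshem, ``Finite sample performance of linear least squares estimation,'' arXiv:1810.06380, 2018.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``Random design analysis of ridge regression,'' \emph{Found. Comput. Math.}, vol.~14, pp.~569--600, 2014.
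\bibitem{DMVV} J.~van Doornmalen, M.~Molina, V.~Verdugo, and J.~Verschae, ``Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials,'' arXiv:2606.17319, 2026.
\bibitem{Oliveira} R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, pp.~1175--1194, 2016.
\bibitem{Mourtada} J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Ann. Statist.}, vol.~50, pp.~2157--2178, 2022.
\bibitem{Tropp25} J.~A. Tropp, ``Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix,'' arXiv:2501.16578, 2025.
\bibitem{GT} A.~Gittens and J.~A. Tropp, ``Tail bounds for all eigenvalues of a sum of random matrices,'' arXiv:1104.4513, 2011.
\bibitem{EME} A.~El Hanchi, C.~J. Maddison, and M.~A. Erdogdu, ``Minimax linear regression under the quantile risk,'' in \emph{Conference on Learning Theory}, 2024, arXiv:2406.12145.
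\bibitem{Talagrand} M.~Talagrand, ``The missing factor in Hoeffding's inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~31, pp.~689--702, 1995.
\bibitem{Pinelis} I.~Pinelis, ``On normal domination of (super)martingales,'' \emph{Electron. J. Probab.}, vol.~11, pp.~1049--1070, 2006.
\bibitem{Paley} R.~E.~A.~C. Paley, ``On orthogonal matrices,'' \emph{J. Math. and Phys.}, vol.~12, pp.~311--320, 1933.
\bibitem{BHP} R.~C. Baker, G.~Harman, and J.~Pintz, ``The difference between consecutive primes, II,'' \emph{Proc. London Math. Soc.}, vol.~83, pp.~532--562, 2001.
\bibitem{TroppF} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, pp.~262--270, 2011.
\bibitem{HKZ2} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``Dimension-free tail inequalities for sums of random matrices,'' arXiv:1104.1672, 2011.
\bibitem{Minsker} S.~Minsker, ``On some extensions of Bernstein's inequality for self-adjoint operators,'' \emph{Statist. Probab. Lett.}, vol.~127, pp.~111--119, 2017.
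\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, pp.~366--389, 1976.
\bibitem{Lin} L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H. Zhang, ``Statistical limits of adaptive linear models: low-dimensional estimation and inference,'' arXiv:2310.00532, 2023.
\end{thebibliography}

\end{document}
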